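\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\bf Perfect posterior sampling for jump-diffusion processes in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian inference for discretely observed jump-diffusions can be freed from discretisation error, but existing methods run a Markov chain and retain its convergence error. We remove this error too. We give an algorithm that returns independent draws from the exact joint posterior of the parameters and the jumps. It applies in any dimension, needs neither a Lamperti transform nor a gradient drift, and allows the drift and the jump rate to grow linearly. The algorithm is exact for every data set, and its expected cost is bounded in terms of the size of the observations and the spread of the posterior. Under the usual ergodicity and identifiability conditions, a draw costs $O(n)$ for $n$ observations. This order is optimal, even among approximate samplers.
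\end{abstract}

\section{Introduction}

Jump-diffusions describe quantities that move continuously most of the time and occasionally change abruptly. They are standard models in finance and in the physical sciences. Their transition densities are rarely known, so the likelihood of discrete observations cannot be evaluated.

\citet{GLR} showed that inference is nevertheless possible without discretising time. Their Theorem 1 gives the full conditional density of the parameters given a finite skeleton of the path. It yields a Markov chain Monte Carlo (MCMC) algorithm that leaves the exact posterior invariant, for univariate models whose drift and jump rate are bounded after the Lamperti transform. A second algorithm, based on Barker's rule, lifts the boundedness conditions. Two sources of error remain, namely Monte Carlo error and the convergence of the chain, and no bound is given on the work needed to reach the posterior.

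Our main result, Theorem \ref{main}, improves on this in three respects. First, the output has exactly the posterior law after a finite computation, so only the Monte Carlo error of independent sampling remains. Second, the total expected cost is bounded for every data set, and is of the optimal order $n$ in regular problems. Third, the process may be multivariate, with a diffusion matrix that depends on the state and on the parameters, a non-gradient unbounded drift and an unbounded jump rate. In return we assume a compact parameter space, uniform ellipticity and an exponential moment for the jumps. With compact parameter ranges, all four models analysed by \citet{GLR} meet our conditions.

There are two obstacles. The first is that a long data set contains very unlikely transitions. Generic Gaussian upper and lower bounds on their density differ by a factor that is exponential in the squared increment, and the average of this factor over the data can diverge. We construct bounded unbiased estimators of the score whose range and cost are only polynomial in the observations. The second is that rejection sampling needs an envelope that is valid with certainty, whereas a Monte Carlo pilot run locates the posterior only with high probability. We construct a rejection rule under which the error of the pilot affects the probability of acceptance but not the law of the accepted value.

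The rest of this section reviews earlier work and specifies the model. Section 2 collects background material. Section 3 deals with one observation interval, and Section 4 gives the posterior sampler and the main theorem. Examples are in Section 5, and the longer proofs are in the appendices.

\subsection{Literature review on exact methods}

Exact inference for diffusions goes back to \citet{BPRF}, who built on the rejection sampler of \citet{BR}. MCMC methods of this kind were developed further by \citet{Serm} and \citet{Pei}, and extended to jump-diffusions by \citet{GLR}. They require a reduction to constant volatility and gradient drift. \citet{Vats} stabilised the Two-Coin algorithm that implements Barker's rule. \citet{SG} showed that its cost typically grows exponentially with the size of the data, and gave a recursive version with polynomial cost per iteration. All these methods reach the posterior only in the limit. For multivariate jump-diffusions, unbiased estimators of expectations and of transition densities are available \citep{CSG,GS}, but they do not provide posterior draws.

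\citet{BZ} simulated general multivariate diffusions exactly, with infinite expected cost. \citet{BJL} recently obtained finite expected cost for diffusions and their bridges, with bounded coefficients and no jumps. Their bridge sampler is the closest precedent for Section 3. It combines a short-time parametrix estimator of bounded relative error with a weighted graph of spatial cells, and its cost is polynomial in the horizon for fixed endpoints. We use the same two devices. What we add is the treatment of jumps, of unbounded coefficients and of parameter derivatives, with bounds that are polynomial in the endpoints. The randomised parametrix is due to \citet{BK}. We also use stratification as in \citet{Haber}, and a random choice of level as in \citet{RG}.

General methods for perfect sampling need further input, such as a known regeneration probability \citep{LDL} or exact draws from sub-posteriors \citep{DPR}. The work closest to Section 4 is that of \citet{CCDRa,CCDRb}, who perform rejection sampling with unbiased estimates of a log-density. For targets satisfying a functional inequality, they attain total variation error $\varepsilon$ with stochastic gradients at a cost polylogarithmic in $1/\varepsilon$. Their dependence on the dimension is far better than ours. Our sampler has no error, and needs no functional inequality or starting point. It corrects for Gaussian noise of known variance, which is the idea behind the penalty method of \citet{CD}.

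\subsection{The jump-diffusion model}

Let $\Theta=[-1,1]^k$; any compact box can be rescaled to this one. For $\theta\in\Theta$, let $X$ be the process in $\R^d$ with generator
\begin{equation}\label{gen}
\tfrac12\mathrm{tr}\{a_\theta(x)\nabla^2g(x)\}+b_\theta(x)\cdot\nabla g(x)+\int\{g(x+z)-g(x)\}\kappa_\theta(x,z)\nu(dz).
\end{equation}
Between jumps, $X$ is a diffusion with drift $b_\theta$ and diffusion matrix $a_\theta$. It jumps at rate $\lambda_\theta(x)=\int\kappa_\theta(x,z)\nu(dz)$. The measure $\nu$ may be singular, or zero.

Put $r=3k+4$ and write $\partial^\beta$ for derivatives in $\theta$. We suppose that $a,b,\lambda,\kappa$ are of class $C^r$ in $\theta$. We also suppose that, for a known $K\ge1$, the following hold for all $\theta$, all $|\beta|\le r$ and all $L\ge1$.
\begin{enumerate}[(a)]
\item $K^{-1}I\le a_\theta\le KI$, and $\partial^\beta a_\theta$ is bounded by $K$ and $K$-Lipschitz in $x$.
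\item $|\partial^\beta b_\theta(x)|+|\partial^\beta\lambda_\theta(x)|\le K(1+|x|)$, and $b_\theta,\lambda_\theta$ are $KL^K$-Lipschitz on $\{|x|\le L\}$.
\item $\int e^{|z|/K}\nu(dz)\le K$ and $0<\kappa_\theta(x,z)\le K(1+|x|)$.
\item On $\{|x|,|z|\le L\}$ we have $|\partial^\beta\log\kappa_\theta|\le KL^K$, and $\log\kappa_\theta$ is $KL^K$-Lipschitz in $(x,z)$ as long as $z$ stays in one orthant. An orthant is a product of copies of $(-\infty,0)$ and $[0,\infty)$.
\item The prior density satisfies $K^{-1}\le\pi_0\le K$ on $\Theta$.
\end{enumerate}
The process does not explode, as the proof of Lemma \ref{tail} shows.

\section{Technical background}

We need two known ways of simulating events of unknown probability. The first is the \emph{Poisson coin} \citep{BR,BPRF}, in the form used by \citet{CCDRa}. Let $U_1,U_2,\ldots$ be i.i.d.\ in $[-1,1]$ with mean $\mu$, and let $y\in\R$. Draw $N\sim\mathrm{Poisson}(2|y|)$ and flip $N$ coins, the $i$-th with success probability $(1+\mathrm{sgn}(y)U_i)/2$. Then
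\begin{equation}\label{pcoin}
\PP(\text{all $N$ coins succeed})=e^{\mu y-|y|}.
\end{equation}
The second is the \emph{linear Bernoulli factory} of \citet{Huber}. Given $c>1$, $\varepsilon\in(0,1)$ and coins of unknown probability $p$ with $cp\le1-\varepsilon$, it returns a coin of probability $cp$ after $O(c/\varepsilon)$ flips on average.

\subsection{Notation and cost}

We observe $x_0,\ldots,x_n$ at times $0,\ldots,n$. Let $p_\theta(x,y)$ be the unit-time transition density, in the version that is continuous in $y$. The posterior is
\[
\pi_n(\theta)\propto\pi_0(\theta)\prod_{i=1}^np_\theta(x_{i-1},x_i).
\]
The \emph{jump record} $\mathbf J$ lists the jump times, the jump sizes and the states just before the jumps. The \emph{spread} of a law $\pi$ on $\Theta$ is its squared sub-Gaussian radius,
\[
v(\pi)=\inf\Big\{v>0:\ \int e^{|\theta-\theta^*|^2/v}\,\pi(d\theta)\le2\ \text{ for some }\theta^*\in\Theta\Big\}\le\frac{4k}{\log2}.
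\]

As is usual in exact simulation, we compute with real numbers. Arithmetic, comparisons, rounding, elementary functions, memory access and uniform random numbers have unit cost. So does an evaluation of $\pi_0$, or of $a,b,\lambda,\kappa$ and their $\theta$-derivatives. We assume that the $\nu$-mass of a dyadic cube of side at most one, and a draw from $\nu$ conditioned on that cube, are available at bounded expected cost.

The letter $C$ denotes constants, including exponents, that depend only on $d,k,K$ and may change from line to line. Constants used by the algorithms are fixed in advance as functions of $d,k,K$. We write $\varphi(\xi;a)$ for the $\mathcal N(0,a)$ density, and often omit $\theta$.

\section{Scores and bridges on one observation interval}

All that we need from the model is contained in the following result.

\begin{proposition}\label{score}
Assume (a)--(d). The density $p_\theta(x,y)$ exists, is positive, is continuous in $y$ and is of class $C^r$ in $\theta$. There are constants $C$ and $q_0$ with the following property. For all $\theta,x,y$, and with $R=2+|x|+|y|$, each of these can be simulated at expected cost at most $CR^{q_0}$:
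\begin{enumerate}[(i)]
\item for $1\le|\beta|\le r$, a random variable with mean $\partial^\beta\log p_\theta(x,y)$ and modulus at most $CR^{q_0}$;
\item the jump record on $[0,1]$, conditional on $X_0=x$ and $X_1=y$.
\end{enumerate}
\end{proposition}

The algorithm is described in Appendix A and the proof is in Appendix C. In outline, we divide the paths into levels according to their size. Each level has a time grid so fine that the density of each step can be estimated without bias and with a small relative error that holds surely. Dynamic programming over rounded paths then gives a proposal whose importance weights are bounded by a constant multiple of $p_\theta(x,y)$ itself. The grids affect only the proposal, so they cause no bias.

\section{Inference without a Markov chain}

In Subsections 4.1 and 4.2, $\ell$ is any function in $C^r(\Theta)$ and the target is $\pi\propto\pi_0e^\ell$. We have access to $\ell$ only through an \emph{oracle with bound} $B\ge2$. Given $\theta$ and $1\le|\beta|\le r$, it returns a fresh random variable in $[-B,B]$ with mean $\partial^\beta\ell(\theta)$.

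\subsection{Two sampling tools}

The first tool turns bounded noise into Gaussian noise of known variance, at the cost of ordinary averaging.

\begin{lemma}\label{gauss}
Given i.i.d.\ variables in $[-b,b]$ with unknown mean $\mu$, and given $\sigma>0$, an exact $\mathcal N(\mu,\sigma^2)$ variable can be produced from at most $8\lceil b^2/\sigma^2\rceil$ of them on average, with proportional further work.
\end{lemma}
\begin{proof}
Suppose first that $b=\sigma=1$. Propose $y$ from the density proportional to $\varphi(y;1)e^{|y|}$, by giving a random sign to a $\mathcal N(1,1)$ variable conditioned to be positive. Accept it with the coin (\ref{pcoin}). The accepted value has density proportional to $\varphi(y;1)e^{\mu y}$, so it is $\mathcal N(\mu,1)$. The acceptance probability is at least $1/(2\sqrt e)$. By Wald's identity, the mean number of variables used is $e^{-\mu^2/2}\int2|y|e^{|y|}\varphi(y;1)dy<8$.

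In general, rescaling gives $\mathcal N(\mu,b^2)$ variables. Average $\lceil b^2/\sigma^2\rceil$ of them, and add independent Gaussian noise to raise the variance to $\sigma^2$.
\end{proof}

The second tool samples from densities that we can evaluate. It is a branch-and-bound construction of a piecewise exponential envelope, in the spirit of \citet{GW}.

\begin{lemma}\label{env}
Let $g\in C^2(\Theta)$ have gradient and Hessian bounded by a known $G\ge2$. There is a deterministic procedure, evaluating $g$ and $\nabla g$ once in each cube that it visits, that builds a rejection sampler for the density proportional to $e^g$ with acceptance probability at least $1/C$. If $g(\theta)\le\max g+A-|\theta-\theta^*|^2/v$ on $\Theta$, for some $A\ge0$, $v>0$ and $\theta^*$, then it visits at most
\[
C\log G\,\{1+(A+\log G)Gv\}^{k/2}
\]
cubes. The procedure does not use $A$, $v$ or $\theta^*$.
\end{lemma}
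The proof is in Appendix C.

\subsection{A rejection sampler with a noisy envelope}

For $j\in\{0,1,\ldots\}^k$, put $|j|=\max_ij_i$ and let $T_j(\theta)=\prod_i\cos(j_i\arccos\theta_i)$ be the Chebyshev polynomial. For $j\ne0$ put $\Lambda_j=\sqrt k|j|^2$. On $\Theta$ we have $|T_j|\le1$, $|\nabla T_j|\le\Lambda_j$ and $\|\nabla^2T_j\|\le\Lambda_j^2$. The Chebyshev coefficients of $\ell$ are
\[
\mu_j=2^{\#\{i:j_i\ne0\}}\,\E\Big[\ell(\cos U_1,\ldots,\cos U_k)\prod_i\cos(j_iU_i)\Big],\qquad U\text{ uniform on }[0,2\pi]^k.
\]
Integrate by parts $r$ times in a coordinate with $j_i=|j|$. This shows that, for $j\ne0$, $r$ oracle calls give an unbiased estimator of $\mu_j$ bounded by $CB|j|^{-r}$. In particular $\ell=\sum_j\mu_jT_j$ uniformly.

Take $D=\lceil(C_0B)^{1/(r-k)}\rceil$ and $\mathcal J=\{j:1\le|j|\le D\}$, and write
\[
\ell=\mu_0+\ell_D+\rho,\qquad\ell_D=\sum_{j\in\mathcal J}\mu_jT_j.
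\]
Since $r-k=2k+4$, we have $\#\mathcal J\le CB^{1/2}$ and $D^4\le CB$.

To estimate $\rho(\theta)$, choose $i\ge1$ with probability $2^{-i}$, and then $j$ uniformly subject to $2^{i-1}D<|j|\le2^iD$. Divide the estimate of $\mu_jT_j(\theta)$ by the probability of choosing $j$. The result is unbiased and bounded by $CBD^{k-r}$, which is at most $1$ if $C_0$ is large. Hence (\ref{pcoin}) gives an event of probability $e^{\rho(\theta)-1}$ at bounded expected cost.

Put $w_j=c_k|j|^{-k-1}$, with $c_k>0$ chosen so that $\sum_{j\ne0}w_j\le1/2$. For a tuning parameter $0<\tau\le B$, put $\gamma_j=\tau w_j/\Lambda_j^2$. From now on, sums and products over $j$ run over $\mathcal J$. We have
\begin{equation}\label{lip}
\sum_j\gamma_j\{T_j(\theta)-T_j(\theta')\}^2\le\frac\tau2|\theta-\theta'|^2.
\end{equation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 1: one attempt with parameter $\tau$}
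\begin{enumerate}\setlength\itemsep{0em}
\item Use Lemma \ref{gauss} to draw independent $Y_j\sim\mathcal N(\mu_j,w_j\gamma_j)$. Put $g_0=\sum_jY_jT_j$.
\item Draw $\bar\theta$ from the density proportional to $e^{g_0}$. Put $\bar T_j=T_j-T_j(\bar\theta)$ and $g_1=g_0+\frac12\sum_j\gamma_j\bar T_j^2$.
\item Draw $\theta$ from the density proportional to $e^{g_1}$.
\item Draw fresh $Y_j'\sim\mathcal N(\mu_j,w_j\gamma_j)$. Continue with probability
\[
\exp\Big\{-\sum_j\frac{(Y_j'-Y_j-\gamma_j\bar T_j(\theta))^2}{2(1-w_j)\gamma_j}\Big\},
\]
and otherwise fail.
\item Output $\theta$ with probability $e^{\rho(\theta)-1}\pi_0(\theta)/K$, and otherwise fail.
\end{enumerate}}}
\end{center}

Steps 2 and 3 use Lemma \ref{env} with $G=2+2\tau+\sum_j|Y_j|\Lambda_j^2$, which bounds the gradients and Hessians of $g_0$ and $g_1$. The attempt is also declared a failure as soon as the construction of either envelope visits more than
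\begin{equation}\label{budget}
C_1B^{1/4}(B/\tau)^{k/2}
\end{equation}
cubes. Here $C_1$ is a constant fixed in Appendix C.

\begin{proposition}\label{exact}
For every $\tau$, the output of a successful attempt has law $\pi$.
\end{proposition}
\begin{proof}
Condition on $(Y,\bar\theta)$. These determine whether (\ref{budget}) is exceeded; suppose that it is not. Put $e_j=\mu_j-Y_j$, $\Delta^2=\sum_je_j^2/\gamma_j$ and $c_0=\prod_j(1-w_j)^{1/2}\ge2^{-1/2}$. If $Z\sim\mathcal N(m,w\gamma)$, then
\[
\E\exp\Big\{-\frac{Z^2}{2(1-w)\gamma}\Big\}=\sqrt{1-w}\,\exp\Big\{-\frac{m^2}{2\gamma}\Big\}.
\]
So, given $\theta$, step 4 is passed with probability
\[
c_0\exp\Big\{-\sum_j\frac{(e_j-\gamma_j\bar T_j(\theta))^2}{2\gamma_j}\Big\}
=c_0\exp\Big\{-\frac{\Delta^2}2+\sum_je_j\bar T_j(\theta)-\frac12\sum_j\gamma_j\bar T_j(\theta)^2\Big\}.
\]
Multiply this by the proposal density and by the probability in step 5. The quadratic terms cancel, and the output has sub-probability density
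\begin{equation}\label{subd}
\frac{c_0\exp\{-\Delta^2/2+g_0(\bar\theta)-\ell_D(\bar\theta)\}}{eK\int_\Theta e^{g_1}}\;\pi_0(\theta)\,e^{\ell_D(\theta)+\rho(\theta)}.
\end{equation}
The fraction does not involve $\theta$. Averaging over $(Y,\bar\theta)$ therefore leaves a multiple of $\pi$.
\end{proof}

A poor pilot $Y$ thus lowers the chance of success and does no other harm. The best value of $\tau$ is of order $1/v(\pi)$, which is unknown, but Proposition \ref{exact} allows us to search for it. For $t=0,1,2,\ldots$ in turn, we make $n_0$ independent attempts with $\tau=2^{-t}B$, and we stop at the first success.

\begin{proposition}\label{cost}
For suitable constants $C_1$ and $n_0$, this procedure terminates almost surely and returns a draw from $\pi$. On average it makes at most $CB\{1+Bv(\pi)\}$ oracle calls and at most $CB\{1+Bv(\pi)\}^{\max(1,k/2)}$ other operations.
\end{proposition}
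The proof is in Appendix C.

\subsection{Perfect sampling of the posterior}

Proposition \ref{score} supplies the oracle for the log-likelihood, and we obtain the main result.

\begin{theorem}\label{main}
Assume (a)--(e). There are constants $C$ and $q$, depending only on $d,k,K$, and an algorithm with the following properties, for every $n\ge1$ and all $x_0,\ldots,x_n\in\R^d$.
\begin{enumerate}[(i)]
\item It terminates almost surely, and returns $(\theta,\mathbf J)$ with exactly the joint posterior law of the parameter and the jump record on $[0,n]$.
\item Its expected total cost, including all preparation, is at most
\[
CM_n\{1+M_nv(\pi_n)\}^{\max(1,k/2)},\qquad\text{where }M_n=\sum_{i=1}^n(2+|x_{i-1}|+|x_i|)^q.
\]
\end{enumerate}
The algorithm is given no information about the location or spread of the posterior.
\end{theorem}

Since $v(\pi_n)$ is bounded, the cost is polynomial in $M_n$ even if the posterior is multimodal or the parameter is not identifiable. In regular problems it is linear.

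\begin{corollary}\label{linear}
Let $(x_i)_{i\ge0}$ be stationary and ergodic, with $\E|x_0|^q<\infty$. Suppose that
\[
\bar\ell(\theta)=\E\log\{p_\theta(x_0,x_1)/p_0(x_0,x_1)\}
\]
has a unique maximiser, which is interior to $\Theta$ and at which the Hessian is negative definite. Then, for almost every data sequence, the expected cost of an exact posterior draw is $O(n)$.
\end{corollary}

The data need not come from the model. When they do, the conditions on $\bar\ell$ are the usual ones of identifiability and non-singular Fisher information at an interior true value. The order $n$ cannot be lowered in general, even if exactness is given up.

\begin{proposition}\label{lower}
Consider stationary observations of $dX_s=-X_sds+\sqrt{2+\theta}\,dW_s$, with the uniform prior on $[-1,1]$. There is $c>0$ such that the following holds for all large $n$. If, for every data set, the output of an algorithm is within $1/10$ of $\pi_n$ in total variation, then under $\theta=0$ the algorithm reads more than $cn$ observations with probability at least $1/2$.
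\end{proposition}

These three results are proved in Appendix C.

\section{Examples}

We check the assumptions for the four models of \citet[Sections 5 and 6]{GLR}. Each parameter ranges over a compact interval in the interior of its natural domain. The proof of Theorem \ref{main} applies Proposition \ref{score} to each observation interval separately, so the theorem also holds if the coefficients change at observation times.

Their first model has drift $-\tanh(x-\delta)$, unknown constant volatility, jump rate $\lambda\{1-\tanh^2(x-\delta)\}$ and Gaussian jumps of unknown mean and variance. Take $\nu(dz)=e^{-|z|}dz$. Then $\kappa_\theta$ is bounded and its logarithm satisfies (d). Note that (d) allows the jump rate to vanish at infinity.

The second is an Ornstein--Uhlenbeck process with exponential jumps of unknown rate $\eta\ge\eta_0$. Take $\nu(dz)=e^{-\eta_0z}1_{\{z\ge0\}}dz$ and $\kappa_\theta(x,z)=\lambda\eta e^{-(\eta-\eta_0)|z|}$.

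The exchange rate model has jumps from a mixture of a fixed gamma law and its reflection. Take $\nu$ to be the sum of these two laws, so that $\kappa_\theta$ is constant on each half-line. Finally, on the logarithmic scale the Pareto--Beta model has constant coefficients and two-sided exponential jumps, which are treated as in the second model.

The assumptions also cover multivariate models with drift $\Gamma_\theta x+m_\theta$ for an arbitrary matrix $\Gamma_\theta$ and vector $m_\theta$ of class $C^r$ in $\theta$, any diffusion matrix satisfying (a), jump rate $\lambda_0+\lambda_1|x|$ and Gaussian jumps. Such models cannot in general be reduced to unit volatility and gradient drift.

\section{Conclusions}

For a large class of multivariate jump-diffusions, discretisation error and MCMC convergence error can both be removed from Bayesian inference. In regular problems, an independent exact draw costs a constant multiple of the work needed to read the data.

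The result concerns complexity, and we have not implemented the algorithm. The constants and the exponent $q$ given by the proofs are very large and grow with $d$ and $k$. The Barker algorithm of \citet{GLR} also applies to some univariate models outside our class, for instance with heavy-tailed jumps or superlinear drift. We have not treated those models, nor unbounded parameter spaces. Algorithm 1 uses only the oracle, so it can be combined with any cheaper bounded estimator that a particular model provides.

\section*{Appendix A - The bridge algorithm}

Fix $\theta,x,y$ and put $R=2+|x|+|y|$. Let $X^\circ$ be the diffusion with coefficients $(a,b)$ and no jumps. Write $f(s,x,\cdot)$ for the sub-probability density of $(X_s^\circ-x)/\sqrt s$ when $X^\circ$ starts at $x$ and is killed at rate $\lambda$. Lemma \ref{short} in Appendix B provides a constant $L_*\ge8$ and unbiased estimators $\hat f^{(\beta)}$ of $\partial^\beta f$.

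\subsection*{Levels}

Let $L_0\ge L_*$ be an integer, to be chosen later. For $l\ge0$ put $L_l=2^lL_0$ and $N_l=(4L_l)^{10}$. A path on $[0,1]$ with $m$ jumps consists of $m+1$ continuous stretches, of durations $s_0,\ldots,s_m$. Cut stretch $i$ into $N_l$ \emph{pieces} of duration $h_i=s_i/N_l$.

The \emph{level-$l$ skeleton} consists of $m$, the durations, and the positions at both ends of every piece. It determines the jump record and the skeletons of lower level. The \emph{normalised increment} of a piece is its increment divided by the square root of its duration. Each normalised increment at level $l-1$ is $2^{-5}$ times the sum of a block of $2^{10}$ at level $l$.

The \emph{size} $S_l$ is the largest of $m$, the norms of the positions and the norms of the normalised increments. Define
\[
\psi_l=\min\{1,(2-S_l/L_l)_+\},\qquad\chi_l=\psi_l\prod_{l'<l}(1-\psi_{l'}).
\]
Thus $\chi_l$ is a function of the level-$l$ skeleton that does not involve $\theta$. If $\chi_l>0$, then $S_l<2L_l$ and, when $l\ge1$, $S_{l-1}>L_{l-1}$.

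We use the following coordinates for a skeleton from $x$ to $y$. Let $i_*$ be the index of the longest stretch. Put $u_i=s_i/s_{i_*}\in(0,1]$ and $U=\sum_iu_i$, so that $s_i=u_i/U$. Call the first piece of stretch $i_*$ \emph{pinned}, and the other pieces \emph{free}. Let $\omega$ consist of $m$, $i_*$, the $u_i$ with $i\ne i_*$, the jump sizes, and the normalised increments of the free pieces. The increment of the pinned piece is determined by $\omega$ and $y$.

Let $d\omega$ denote counting measure for $(m,i_*)$, $\nu$ for each jump size and Lebesgue measure for the other coordinates. The map $(u_i)_{i\ne i_*}\mapsto(s_i)_{i\ne i_*}$ has Jacobian $U^{-m-1}$. By the Markov property, the density of $(\omega,X_1)$ with respect to $d\omega\,dy$ is
\begin{equation}\label{F}
F(\omega,y)=U^{-m-1}h_{i_*}^{-d/2}\prod_{\text{pieces}}f(h,x',\xi)\prod_{\text{jumps}}\kappa(x',z).
\end{equation}
In each factor, $x'$ is the position at the start of the piece or jump, $h$ is the duration, $\xi$ is the normalised increment and $z$ is the jump size.

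\subsection*{Cells}

Let $\delta=\delta_l$ be a negative power of $2$. Round each $u_i$ up, and each coordinate of the jump sizes and free normalised increments down, to a multiple of $\delta$. A \emph{cell} $c$ is the set of all $\omega$ with given $m$, $i_*$ and rounded values. Write $|c|$ for its measure.

Each cell has a \emph{rounded skeleton}, marked by tildes. Put $\tilde U=\sum_i\tilde u_i$ and $\tilde h_i=\tilde u_i/(N_l\tilde U)$. The increment of a free piece is $\tilde h^{1/2}\tilde\xi$ rounded down to $\delta\Z^d$, and that of a jump is $\tilde z$. The increment $\tilde I$ of the pinned piece is $y-x$ minus the sum of all these, and its normalised increment is $\tilde I/\tilde h_{i_*}^{1/2}$. Positions are obtained by adding up increments from $x$. The sizes $\tilde S_l$ and $\tilde S_{l-1}$ are computed from these positions and from the $\tilde\xi$, using block sums for level $l-1$.

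A cell is \emph{admissible} if $\tilde S_l\le3L_l$ and, when $l\ge1$, $\tilde S_{l-1}\ge L_{l-1}-1$. There are finitely many admissible cells, since a jump size is a difference of two positions.

At level $l$ we use Lemma \ref{short} with $L=4L_l$ and $A=13$. For an admissible cell, let $\tilde F(c)$ be (\ref{F}) evaluated at the rounded skeleton, with $f$ replaced by a realisation of $\hat f^{(0)}$. One such realisation is generated and stored for each possible rounded argument. Put
\[
Q_l=\sum_{c\text{ admissible}}|c|\,\tilde F(c).
\]
We call the stored values and the resulting weights the \emph{table} of level $l$.

For $\omega$ in an admissible cell, expand $\partial^\beta F(\omega,y)$ by Leibniz's rule. Replace $f$ and its derivatives by fresh estimators, independent across pieces, and call the result $\hat F^{(\beta)}$. Each term contains exactly one factor from each piece, so $\hat F^{(\beta)}$ is unbiased.

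\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 2: a weighted skeleton, given the table of level $0$}
\begin{enumerate}\setlength\itemsep{0em}
\item Draw $l\sim\mathrm{Poisson}(1)$. If $l\ge1$, build the table of level $l$. If $Q_l=0$, return zero weights.
\item Draw an admissible cell $c$ with probability $|c|\tilde F(c)/Q_l$.
\item Draw $\omega$ from the measure $d\omega$ conditioned on $c$.
\item Return the skeleton and the weights $W^{(\beta)}=e\,l!\,Q_l\,\chi_l\,\hat F^{(\beta)}/\tilde F(c)$, for $|\beta|\le r$.
\end{enumerate}}}
\end{center}

\section*{Appendix B - Auxiliary results}

Put $\mathcal D_L=\{(s,x,\xi):0<s\le L^{-10},\ |x|\le L,\ |\xi|\le L\}$.

\begin{lemma}\label{short}
There are a constant $L_*\ge8$ and a version of $f$ such that the following hold on $\mathcal D_L$ for all $L\ge L_*$. In (ii) and (iii), $A\ge1$ is arbitrary and $A'$ depends only on $A,d,k,K$.
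\begin{enumerate}[(i)]
\item $f$ is of class $C^r$ in $\theta$, $\frac12\le f/\varphi(\xi;a(x))\le2$, and $|\partial^\beta f|\le CL^{2r}f$.
\item The values of $\log f$ at two points within distance $L^{-A'}$ differ by at most $L^{-A}$.
\item Unbiased estimators $\hat f^{(\beta)}$ of $\partial^\beta f$, for $|\beta|\le r$, can be generated at expected cost at most $L^{A'}$. They always satisfy $|\log(\hat f^{(0)}/f)|\le L^{-A}$ and $|\hat f^{(\beta)}|\le CL^{2r}f$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The series.} Put $Z_s(x,y)=\varphi(y-x;sa(y))$ and $H_s(x,y)=(\mathcal A_x-\partial_s)Z_s(x,y)$, where $\mathcal A=\frac12\mathrm{tr}(a\nabla^2)+b\cdot\nabla-\lambda$. For bounded Lipschitz coefficients with $a$ uniformly elliptic, the fundamental solution of $\partial_s-\mathcal A$ is $\sum_{m\ge0}Z\otimes H^{\otimes m}$, where $\otimes$ is convolution in time and composition of kernels in space \citep[Chapter 1]{Fried}. By the Feynman--Kac formula, this is the transition density of the killed diffusion.

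For $y=x+\sqrt s\,\eta$ and $P=a(y)^{-1}$, differentiation gives $H_s(x,y)=s^{-1/2}Z_s(x,y)\Upsilon(s,x,\eta)$, where
\[
\Upsilon(s,x,\eta)=\tfrac12\mathrm{tr}\Big\{\frac{a(x)-a(y)}{\sqrt s}\,(P\eta\eta^\top P-P)\Big\}+b(x)^\top P\eta-\sqrt s\,\lambda(x).
\]
By (a) and (b), $|\partial^\beta\Upsilon|\le C(1+|x|)(1+|\eta|)^3$ for $s\le1$.

In the $m$-th term, write the time steps as $st_0,\ldots,st_m$ with $\sum_it_i=1$. Write the successive points as $y_0=x$ and $y_{i+1}=y_i+\sqrt{st_i}\,\eta_i$. The endpoint is $x+\sqrt s\,\xi$ when $\sum_i\sqrt{t_i}\,\eta_i=\xi$.

Let $w=(1+\sqrt{t_0},\sqrt{t_1},\ldots,\sqrt{t_m})^\top$, and let $O$ consist of the last $m$ columns of the reflection $I-ww^\top/(1+\sqrt{t_0})$. These columns are orthonormal and orthogonal to $(\sqrt{t_i})_i$. Hence
\[
\eta_i=\sqrt{t_i}\,\xi+\zeta_i',\qquad\zeta'=(O\otimes I_d)\zeta,\qquad\zeta\in\R^{md},
\]
where $\otimes$ is now the Kronecker product, is an orthogonal change of variables. The contribution of the $m$-th term to $f$ is
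\[
f_m=\iint\Psi_m\prod_{i=1}^mt_i^{-1/2}\,d\zeta\,dt,\qquad
\Psi_m=s^{m/2}\prod_{i=0}^m\varphi(\eta_i;a(y_{i+1}))\prod_{i=1}^m\Upsilon(st_i,y_i,\eta_i).
\]

\emph{A relative bound.} Put $\varphi_0=\varphi(\xi;a(x))$ and $E=\sum_i|\eta_i|^2=|\xi|^2+|\zeta|^2$. By the Cauchy--Schwarz inequality, $|y_i-x|\le\sqrt{sE}$. We claim that
\begin{equation}\label{quad}
\sum_i\eta_i^\top a(y_{i+1})^{-1}\eta_i\ge\xi^\top a(x)^{-1}\xi+\frac{|\zeta|^2}{2K}-C.
\end{equation}
If $|\zeta|^2\le2K^2L^2$, replacing every $a(y_{i+1})$ by $a(x)$ changes the left side by at most $C\sqrt sE^{3/2}\le CL^{-2}$. After this replacement it equals $\xi^\top a(x)^{-1}\xi+\sum_i\zeta_i'^\top a(x)^{-1}\zeta_i'$, which gives the claim. If $|\zeta|^2>2K^2L^2$, the left side is at least $|\zeta|^2/K\ge KL^2+|\zeta|^2/(2K)$, which also gives the claim.

By (\ref{quad}), the Gaussian product in $\Psi_m$ is at most $C^{m+1}\varphi_0e^{-|\zeta|^2/(4K)}$. With $\epsilon=1/(24K)$ we also have
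\[
\prod_{i=1}^m(1+|\eta_i|)^3\le(CL^3)^me^{\epsilon|\zeta|^2},\qquad
\prod_{i=1}^m(1+|y_i|)\le(3L)^m(1+|\zeta|)^m\le(CL)^m\Gamma(1+\tfrac m2)e^{\epsilon|\zeta|^2}.
\]
Applying $\partial^\beta$ costs a further factor of at most $C(m+1)^r(1+E)^{|\beta|}\le C^{m+1}L^{2|\beta|}e^{\epsilon|\zeta|^2}$.

The measure $\prod_{i\ge1}t_i^{-1/2}dt$ on the simplex has mass $\pi^{m/2}/\Gamma(1+m/2)$. Draw $t\sim\mathrm{Dirichlet}(1,\frac12,\ldots,\frac12)$ and $\zeta\sim\mathcal N(0,4KI)$, and put
\[
\Xi_m=\frac{\pi^{m/2}}{\Gamma(1+m/2)}(8\pi K)^{md/2}e^{|\zeta|^2/(8K)}\Psi_m.
\]
Then $\E\Xi_m=f_m$. For $L_*$ large, the bounds above give
\begin{equation}\label{Xi}
|\partial^\beta\Xi_m|\le CL^{2|\beta|}(CL^4\sqrt s)^m\varphi_0\le CL^{2|\beta|}L^{-m/2}\varphi_0.
\end{equation}

To pass to unbounded coefficients, compose $b$ and $\lambda$ with the projection onto a ball, and let its radius tend to infinity. The bound (\ref{Xi}) is uniform in the radius, so the series converge boundedly to the series for the original coefficients. The laws of the killed diffusions converge in total variation, because they agree until the exit from the ball and $X^\circ$ does not explode. So $\sum_mf_m$ is a version of $f$.

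By (\ref{Xi}) we may differentiate in $\theta$ under the sum and the expectations. Since $f_0=\varphi(\xi;a(x+\sqrt s\xi))=\varphi_0\{1+O(L^{-2})\}$, part (i) follows.

\emph{Continuity and stratification.} In the rest of the proof, constants may depend on $A$. By (i), it suffices to control errors up to a small fixed multiple of $L^{-A}\varphi_0$. The term $f_0$ is explicit, and $\log f_0$ and $\log\varphi_0$ are $L^C$-Lipschitz in $(\sqrt s,x,\xi)$.

By (\ref{Xi}), the terms with $m>m_0$ sum to at most $CL^{-m_0/2}\varphi_0$ in modulus. To estimate their sum, draw $m>m_0$ with probability $2^{m_0-m}$ and return $2^{m-m_0}\Xi_m$. This estimator obeys the same bound and has bounded expected cost. We fix $m_0$, depending on $A$, to make the bound small enough.

Now let $1\le m\le m_0$. Obtain $t$ by normalising sums of squares of standard normal variables, and $\zeta$ by scaling such variables. Generate each normal variable as $\sqrt{-2\log V}\cos(2\pi V')$ with $V,V'$ uniform. This writes $\Xi_m$ as a function on a unit cube of bounded dimension.

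Let $\varrho<1/8$ be a power of $2$. Call a point of the cube \emph{regular} if all its coordinates are at distance at least $\varrho$ from $\frac14\Z$. The other points have volume at most $C\varrho$, and $|\Xi_m|\le C\varphi_0$ everywhere. At regular points each normal variable has modulus between $\varrho^2/C$ and $C/\varrho$. Hence $t_i\ge\varrho^C$ and $|\zeta|\le C/\varrho$, and $(t,\zeta)$ has derivatives bounded by $\varrho^{-C}$.

If $s\le2\varrho$, then $|\Xi_m|\le CL^4\sqrt\varrho\,\varphi_0$ by (\ref{Xi}). For $s\ge\varrho$, write $\Xi_m/\varphi_0$ as a constant times the product of
\[
e^{|\zeta|^2/(8K)}\varphi_0^{-1}\prod_i\varphi(\eta_i;a(y_{i+1}))\qquad\text{and}\qquad s^{m/2}\prod_i\Upsilon(st_i,y_i,\eta_i).
\]
Regard these as functions of $(s,x,\xi)$ and of a point in one of the boxes that make up the regular set. The first is bounded by $C$, and its logarithm is $(L/\varrho)^C$-Lipschitz. The second is bounded by $(L/\varrho)^C$ and is $(L/\varrho)^C$-Lipschitz, by (a), (b) and $st_i\ge\varrho^C$. So $\Xi_m/\varphi_0$ is $(L/\varrho)^C$-Lipschitz there.

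It follows that moving $(s,x,\xi)$ by at most $\varrho'\le\varrho$ changes $f_m/\varphi_0$ by at most
\begin{equation}\label{err}
CL^4\sqrt\varrho+(L/\varrho)^C\varrho'.
\end{equation}
Take $\varrho'$ to be a power of $2$. Divide the unit cube into subcubes of side $\varrho'$, draw one uniform point in each, and average $\Xi_m$ over these points. This estimator of $f_m$ is unbiased, and its error is always at most $\varphi_0$ times (\ref{err}).

Choose first $\varrho$ and then $\varrho'$, each within a factor $2$ of a sufficiently high fixed power of $1/L$. This proves (ii), and (iii) for $\beta=0$. For other $\beta$, use $\partial^\beta\Xi_m$ in place of $\Xi_m$; the bound follows by summing (\ref{Xi}).
\end{proof}

\begin{lemma}\label{tail}
For the process started at $x$, and for $L_*$ large, $\PP(S_l\ge L_l/2)\le C\exp(R-L_l/C)$ for all $l\ge0$. Consequently $\sum_l\chi_l=1$ almost surely.
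\end{lemma}

\begin{proof}
Put $\Lambda=L_l/2$ and $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $n_t$ count the jumps up to time $t$. For $0<\epsilon\le1/K$ and $u\ge0$, convexity gives $e^{\epsilon u}-1\le\epsilon K(e^{u/K}-1)$. By (a)--(c), the generator of $(X,n)$ applied to $V=\exp\{\epsilon(\langle x\rangle+n)\}$ is therefore at most $C_2\epsilon\langle x\rangle V$, for a constant $C_2$.

Put $\epsilon_t=e^{-C_2t}/K$. Then $\exp\{\epsilon_t(\langle X_t\rangle+n_t)\}$, stopped when $\langle X_t\rangle+n_t$ first reaches or exceeds $\Lambda$, is a supermartingale. Hence
\[
\PP\Big(\sup_{t\le1}(\langle X_t\rangle+n_t)\ge\Lambda\Big)\le\exp(R-\Lambda/C).
\]
Letting $\Lambda\to\infty$ excludes explosion. Outside this event there are at most $\Lambda$ stretches, and the path stays in the open ball of radius $\Lambda$.

For fixed $t\le1$, let $E_t$ be the event that $X^\circ$ stays in that ball up to time $t$ and that one of its $N_l$ normalised increments on $[0,t]$ has norm at least $\Lambda$. In the ball, the drift contributes at most $K(1+\Lambda)N_l^{-1/2}\le\Lambda/2$ to a normalised increment. Each coordinate of the martingale part has quadratic variation at most $K$. The exponential martingale inequality gives $\PP(E_t)\le2dN_le^{-\Lambda^2/C}$, from any starting point.

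Condition on the past at the start of a stretch. The probability that the stretch ends in a jump after a time in $dt$, and that its path lies in $E_t$, is at most $K(1+\Lambda)\PP(E_t)dt$. The probability that it lasts for all of the remaining time $t$, and that its path lies in $E_t$, is at most $\PP(E_t)$. Summing over stretches gives at most $C\Lambda^2N_le^{-\Lambda^2/C}$, which proves the bound.

Finally, $1-\sum_{l'\le l}\chi_{l'}=\prod_{l'\le l}(1-\psi_{l'})$ decreases in $l$ and is at most $1_{\{S_l>L_l\}}$. It therefore tends to zero almost surely.
\end{proof}

\begin{lemma}\label{round}
We can choose $\delta_l\ge L_l^{-C}$ so that the following hold for every realisation of the estimators.
\begin{enumerate}[(i)]
\item If $\chi_l(\omega,y)>0$, then $\omega$ lies in an admissible cell.
\item Let $\omega$ lie in an admissible cell $c$, and let $|y'-y|\le\delta_l$. Then $S_l(\omega,y')\le4L_l$ and, when $l\ge1$, $S_{l-1}(\omega,y')\ge L_{l-1}/2$. Moreover,
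\[
\frac12\le\frac{F(\omega,y')}{\tilde F(c)}\le2,\qquad\frac12\le\frac{\hat F^{(0)}}{\tilde F(c)}\le2,\qquad|\hat F^{(\beta)}|\le L_l^C\tilde F(c).
\]
\item Building the table, computing $Q_l$ and performing steps 2--4 of Algorithm 2 have expected cost at most $L_l^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=L_l$. Let $\omega\in c$ and $|y'-y|\le\delta$, and suppose that either $S_l(\omega,y')$ or $\tilde S_l$ is at most $3L$. Then $m\le3L$, and there are at most $(4L)^{11}$ pieces. For small $\delta$, the free normalised increments and their roundings have norm at most $4L$.

We have $|h_i-\tilde h_i|\le(m+1)\delta$, so $|h_i^{1/2}-\tilde h_i^{1/2}|\le\sqrt{(m+1)\delta}$. Hence all increments and positions differ from their rounded versions by at most $L^C\sqrt\delta$. The same holds for the pinned normalised increment, because $h_{i_*}$ and $\tilde h_{i_*}$ are at least $(4L)^{-11}$.

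Take $\delta$ within a factor $2$ of a sufficiently high fixed power of $1/L$. The sizes at levels $l$ and $l-1$ then differ from their rounded versions by at most $1$. This proves (i) and the bounds on the sizes in (ii).

For an admissible cell, all true and rounded arguments of $f$ thus lie in $\mathcal D_{4L}$. By Lemma \ref{short}, rounding or estimating one factor $f$ changes its logarithm by at most $(4L)^{-13}$. Each ratio in (ii) involves at most three such changes per piece, for a total of at most $3(4L)^{-2}$. Rounding keeps a jump in its orthant, so by (d) the remaining factors of (\ref{F}) change the logarithm by at most $L^C\sqrt\delta$. This gives the bounds on the two ratios. Leibniz's rule has at most $L^C$ terms, each of modulus at most $L^C\hat F^{(0)}$ by Lemma \ref{short}(iii) and (d). This completes (ii).

For (iii), enumerate the at most $L^C$ values of $(m,i_*,\tilde U,\tilde I)$. Here $\tilde I\in y-x+\delta\Z^d$ and $|\tilde I|\le3L$. For each value, read the rounded coordinates in time order: $\tilde u_0$, the normalised increments of stretch $0$, the first jump, $\tilde u_1$, and so on. While doing so, keep a state consisting of:
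\begin{itemize}\setlength\itemsep{0em}
\item the current step and the current rounded position;
\item the current $\tilde u_i$ and the sum of those read so far;
\item the partial sum of the $\tilde\xi$ in the current block of $2^{10}$ pieces;
\item a flag recording whether a quantity entering $\tilde S_{l-1}$ has reached $L_{l-1}-1$.
\end{itemize}
The last two items are omitted when $l=0$. Discard transitions that violate $\tilde S_l\le3L$. Positions lie in $x+\delta\Z^d$ or $y+\delta\Z^d$, and block sums also lie in one of two translates of $\delta\Z^d$. There are therefore at most $L^C$ states and transitions.

Admissible cells correspond bijectively to sequences of transitions that end at position $y$, with sum $\tilde U$ and, when $l\ge1$, with the flag raised. The weight $|c|\tilde F(c)$ is a function of $(m,\tilde U)$ times a product of one factor for each transition. Backward recursion computes $Q_l$, and forward sampling draws a cell, in $L^C$ operations. The table and step 4 use Lemma \ref{short}(iii) at most $L^C$ times.
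\end{proof}

\section*{Appendix C - Proofs}

\subsection*{Proof of Proposition \ref{score}}

\emph{The density.} Let $l\ge1$. By Lemma \ref{round}(ii), $Q_l$ is at most twice the integral of $F(\cdot,y')$ over the admissible cells, for each $y'$ within $\delta_l$ of $y$. Integrate over these $y'$ and apply Lemma \ref{tail}. For every realisation of the table, this gives
\begin{equation}\label{Ql}
Q_l\le C\delta_l^{-d}\,\PP(S_{l-1}\ge L_{l-1}/2)\le L_l^C\exp(R-L_l/C),\qquad l\ge1.
\end{equation}

For $l\ge0$ put $p^{(l)}(y)=\int\chi_lF(\omega,y)\,d\omega$. The integrand is continuous in $y$ and of class $C^r$ in $\theta$. It and its $\theta$-derivatives are bounded and vanish outside a set of finite measure. So $p^{(l)}$ is continuous in $y$ and of class $C^r$ in $\theta$. By Lemma \ref{round}, $p^{(l)}\le2Q_l$ and $|\partial^\beta p^{(l)}|\le L_l^CQ_l$.

By (\ref{Ql}), the series $\sum_l\partial^\beta p^{(l)}$ converge uniformly in $\theta$ and locally uniformly in $y$. Since $\sum_l\chi_l=1$, the sum $p=\sum_lp^{(l)}$ is a density of $X_1$. It is continuous in $y$, so it does not depend on $L_0$, and it is of class $C^r$ in $\theta$.

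\emph{A crude lower bound.} Put $N=\lceil L_*+2R\rceil^{10}$ and $h=1/N$. Consider paths without jumps that are within $\sqrt h$ of $x+ih(y-x)$ at each time $ih$. Their normalised increments have norm at most $3$, so $f\ge1/C$ on each step by Lemma \ref{short}(i). Integrating over the intermediate positions gives
\begin{equation}\label{crude}
p_\theta(x,y)\ge(h^{-d/2}/C)^N(h^{d/2}/C)^{N-1}\ge\exp(-CR^{10}).
\end{equation}
This holds first for almost every endpoint near $y$, and then at $y$ by continuity.

\emph{The weights.} Now take $L_0=\lceil C_3R^{10}\rceil$ with $C_3$ large. Note that $\log l!\le(\log_2L_l)^2$. By (\ref{Ql}) and (\ref{crude}), we can ensure that
\begin{equation}\label{small}
e\,l!\,L_l^CQ_l\le p/4\qquad\text{for all }l\ge1,
\end{equation}
where $p=p_\theta(x,y)$ and $C$ is the exponent in Lemma \ref{round}(ii). It follows that $p\le2\sum_lQ_l\le2Q_0+p/2$.

In the other direction, for almost every $y'$ near $y$, the density $p_\theta(x,y')$ is at least the integral of $F(\cdot,y')$ over the admissible cells of level $0$. This integral is at least $Q_0/2$. By continuity,
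\[
Q_0/2\le p\le4Q_0.
\]

Build the table of level $0$ once, and condition on it. By Lemma \ref{round}(i), Algorithm 2 satisfies $\E W^{(\beta)}=\sum_l\partial^\beta p^{(l)}=\partial^\beta p$. By Lemma \ref{round}(ii) and (\ref{small}),
\[
0\le W^{(0)}\le6Q_0,\qquad|W^{(\beta)}|\le CR^CQ_0.
\]
One run has expected cost at most $\sum_lL_l^C/l!\le CR^C$.

\emph{The bridge.} Accept the skeleton with probability $W^{(0)}/(6Q_0)$. The overall acceptance probability is $\alpha=p/(6Q_0)\ge1/12$, and an accepted pair $(l,\omega)$ has density $\chi_lF(\omega,y)/p$. For bounded measurable $g$,
\[
\sum_l\iint g(\mathbf J,y)\,\chi_lF(\omega,y)\,d\omega\,dy=\E\Big[g(\mathbf J,X_1)\sum_l\chi_l\Big]=\E g(\mathbf J,X_1).
\]
So the accepted jump record has the conditional law given $X_1=y$. By the argument used for $p$, this version of the conditional law is weakly continuous in $y$. This proves (ii).

\emph{The score.} Rejection in the previous step is a coin of probability $1-\alpha\le11/12$. The linear Bernoulli factory turns it into a coin of probability $\frac{24}{23}(1-\alpha)\le\frac{22}{23}$, with a bounded expected number of flips. Draw $i\ge0$ with probability $\frac1{24}(\frac{23}{24})^i$ and flip $i$ of the new coins. Return $24$ if they all succeed, and $0$ otherwise. The mean is $\sum_i(1-\alpha)^i=1/\alpha$.

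Multiplying by an independent copy of $W^{(\beta)}/(6Q_0)$ gives an unbiased estimator of $\partial^\beta p/p$, bounded by $CR^C$. For $1\le|\beta|\le r$, $\partial^\beta\log p$ is a fixed polynomial in such ratios. Using independent estimators for the factors of each monomial proves (i).\hfill$\square$

\subsection*{Proof of Lemma \ref{env}}

Generation $0$ consists of the cube $\Theta$. Cubes of generation $t$ have half-diagonal $\sqrt k2^{-t}$. On such a cube $c$, the tangent plane $g_c$ of $g$ at the centre satisfies $|g-g_c|\le\epsilon_t$, where $\epsilon_t=Gk4^{-t}/2$.

Let $m_c=\max_cg_c$, and let $m^{(t)}$ be the largest $m_c$ in generation $t$. \emph{Retire} $c$ if $m_c<m^{(t)}-2\epsilon_t-k\log G$. Stop if $\epsilon_t\le1$. Otherwise, split each remaining cube into $2^k$ cubes to form the next generation. There are at most $C\log G$ generations, and $\epsilon_t\ge1/4$ in all of them.

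As an envelope for $e^g$, use $\exp(m_c+\epsilon_t)$ on retired cubes and $\exp(g_c+1)$ on the cubes that remain at the end. On each cube this is a product of truncated exponential or uniform densities, up to an explicit constant. Since $m^{(t)}\le\max g+\epsilon_t$, the envelope is at most $G^{-k}e^{\max g}$ on retired cubes. Elsewhere it is at most $e^{g+2}$. The gradient bound gives $\int e^g\ge G^{-k}e^{\max g}/C$, so the acceptance probability is at least $1/C$.

A cube containing a maximiser is never retired, so $m^{(t)}\ge\max g-\epsilon_t$. Each cube that is not retired therefore contains a point where $g\ge\max g-4\epsilon_t-k\log G$. By hypothesis, this point is within $\{v(A+4\epsilon_t+k\log G)\}^{1/2}$ of $\theta^*$. The half-diagonal is $(2\epsilon_t/G)^{1/2}$ and $\epsilon_t\ge1/4$. Comparing volumes, each generation has at most $C\{1+(A+\log G)Gv\}^{k/2}$ such cubes, and each has $2^k$ children.\hfill$\square$

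\subsection*{Proof of Proposition \ref{cost}}

\emph{Cost of an attempt.} By Lemma \ref{gauss}, the expected number of oracle calls is at most
\[
C\sum_j\Big(1+\frac{B^2|j|^{-2r}}{w_j\gamma_j}\Big)\le CB^{1/2}+\frac{CB^2}\tau\sum_j|j|^{-2r+2k+6}\le\frac{CB^2}\tau.
\]
Evaluating $g_0$, $g_1$ or their gradients costs at most $C\,\#\mathcal J$. By (\ref{budget}), the remaining expected work is at most $CB^2/\tau+CB^{3/4}(B/\tau)^{k/2}$.

\emph{Probability of success.} Put $v=\max\{2v(\pi),1/B\}$. Choose $\theta^*$ so that $u(\theta)=|\theta-\theta^*|/\sqrt v$ satisfies $\int e^{u^2}d\pi\le2$. We show that an attempt with $\tau\le1/v$ succeeds with probability at least $1/C$.

Put $Z=\int e^{\ell_D}$, and let $P$ have density $e^{\ell_D}/Z$. By (e) and $|\rho|\le1$, we have $P\le e^2K^2\pi$. Together with Jensen's inequality, this gives
\begin{equation}\label{mom}
\int e^{u^2}dP\le C,\qquad\int e^{-u}dP\ge1/C.
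\end{equation}

Recall that $\Delta^2=\sum_je_j^2/\gamma_j$, so $\E\Delta^2=\sum_jw_j\le1/2$. With probability at least $1/2$ we therefore have $\Delta\le1$; assume this. Put $c_Y=g_0(\theta^*)-\ell_D(\theta^*)$. The Cauchy--Schwarz inequality and (\ref{lip}) give
\begin{equation}\label{pilot}
|g_0-\ell_D-c_Y|\le u.
\end{equation}

Ignore the limit (\ref{budget}) for the moment. By (\ref{mom}) and (\ref{pilot}), the law of $\bar\theta$ has density at most $Ce^u$ with respect to $P$. By Markov's inequality, $u(\bar\theta)\le C$ with conditional probability at least $1/2$; assume this too. Then (\ref{lip}) gives $0\le g_1-g_0\le u^2/2+C$. Thus both $g=g_0$ and $g=g_1$ satisfy
\begin{equation}\label{sand}
\ell_D-u\le g-c_Y\le\ell_D+\tfrac34u^2+C.
\end{equation}

We now check that (\ref{budget}) is not exceeded. First,
\[
\sum_j|\mu_j|\Lambda_j^2\le CB,\qquad\sum_j|e_j|\Lambda_j^2\le\Delta\Big(\tau\sum_jw_j\Lambda_j^2\Big)^{1/2}\le(\tau kD^4)^{1/2}\le CB.
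\]
So $G\le CB$. Since $v\ge1/B$, the function $\ell_D+u^2$ is $CB$-Lipschitz. Integrating over a cube of side $1/B$ containing $\theta$, and using (\ref{mom}), we get $\exp\{\ell_D(\theta)+u(\theta)^2\}\le CB^kZ$ for every $\theta$.

On the other hand, (\ref{mom}) and the lower bound in (\ref{sand}) give $\max g\ge c_Y+\log Z-C$. The upper bound in (\ref{sand}) now gives
\[
g\le\max g+C\log B-u^2/4.
\]
By Lemma \ref{env}, at most $C\log B\,(1+Bv\log B)^{k/2}$ cubes are visited. Since $v\le1/\tau$, this is below (\ref{budget}) if $C_1$ is large enough.

Finally, (\ref{mom}) and (\ref{sand}) give $\int e^{g_1}\le Ce^{c_Y}Z$, and (\ref{pilot}) gives $g_0(\bar\theta)-\ell_D(\bar\theta)\ge c_Y-C$. So the integral of (\ref{subd}) over $\theta$ is at least $1/C$, as required.

\emph{The search over $\tau$.} Let $t_*$ be the first $t$ with $2^{-t}B\le1/v$, so that $2^{t_*}\le2Bv$. Choose $n_0$ so that each stage $t\ge t_*$ fails with probability at most $2^{-k-1}$. Stage $t_*+i$ is then reached with probability at most $2^{-(k+1)i}$.

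Given that it is reached, stage $t$ uses on average at most $CB2^t$ oracle calls and $CB2^{t\max(1,k/2)}$ other operations. Summing over $t$ gives both bounds. The attempts are independent, so by Proposition \ref{exact} the first success has law $\pi$.\hfill$\square$

\subsection*{Proof of Theorem \ref{main}}

Let $B_i=C(2+|x_{i-1}|+|x_i|)^{q_0}\ge2$ be the bound in Proposition \ref{score} for the $i$-th interval. Put $B=\sum_iB_i$ and $q=2q_0$. Then $B\le\sum_iB_i^2\le CM_n$.

To answer an oracle call for $\ell(\theta)=\sum_i\log p_\theta(x_{i-1},x_i)$, choose $i$ with probability $B_i/B$. Return $B/B_i$ times the estimator of Proposition \ref{score}(i) for that interval. The result is unbiased and bounded by $B$. After $O(n)$ preparation, the alias method \citep{Walker} draws $i$ at constant cost. Conditionally on the past, a call therefore has expected cost at most $C\sum_iB_i^2/B\le CM_n/B$.

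Proposition \ref{cost} now gives an exact draw $\theta$ from $\pi_n$, at expected cost at most
\[
CM_n\{1+Bv(\pi_n)\}+CB\{1+Bv(\pi_n)\}^{\max(1,k/2)}.
\]
Given $\theta$ and the data, the jump records of the $n$ intervals are independent, by the Markov property. Proposition \ref{score}(ii) samples them at total expected cost at most $B$.\hfill$\square$

\subsection*{Proof of Corollary \ref{linear}}

The ergodic theorem gives $M_n=O(n)$ almost surely, so it suffices to show that $v(\pi_n)=O(1/n)$. By Proposition \ref{score}(i), the function $\theta\mapsto\log\{p_\theta(x_0,x_1)/p_0(x_0,x_1)\}$ has integrable norm in the separable Banach space $C^2(\Theta)$. The ergodic theorem in that space gives $\{\ell-\ell(0)\}/n\to\bar\ell$ in $C^2(\Theta)$ almost surely.

Choose a closed ball around the maximiser of $\bar\ell$, interior to $\Theta$, on which $\nabla^2\bar\ell$ is negative definite. For large $n$, $\ell/n$ is uniformly strongly concave on this ball and has its maximiser $\hat\theta$ in the interior. Outside the ball it is below its maximum by a fixed amount. Hence there are $0<c_1<c_2$ such that, for large $n$ and all $\theta$,
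\[
-c_2n|\theta-\hat\theta|^2\le\ell(\theta)-\ell(\hat\theta)\le-c_1n|\theta-\hat\theta|^2.
\]
With (e), this shows that $\int\exp(c_1n|\theta-\hat\theta|^2/2)\,d\pi_n$ is bounded in $n$. By Jensen's inequality, dividing the exponent by a large enough constant makes the integral at most $2$. Thus $v(\pi_n)=O(1/n)$.\hfill$\square$

\subsection*{Proof of Proposition \ref{lower}}

The posterior density of $a=2+\theta$ is proportional to $a^{-n/2}\exp\{-n\hat a/(2a)\}$ on $[1,3]$. Here $n\hat a$, divided by the true value of $a$, is $\chi^2_n$. For $\hat a\in[3/2,11/4]$, the log-density falls below its maximum by an amount between two constant multiples of $n(a-\hat a)^2$.

There is therefore a constant $A$ such that, for large $n$ and any true $\theta\in[0,1/2]$, a posterior draw is within $A/\sqrt n$ of the truth with probability at least $0.95$. The output of the algorithm has the same property with probability at least $0.85$.

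Put $\theta_1=3A/\sqrt n$. Let $E$ be the event that the algorithm reads at most $cn$ observations and returns a value within $A/\sqrt n$ of $0$. If the claim fails, then $\PP_0(E)\ge0.35$, whereas $\PP_{\theta_1}(E)\le0.15$.

The data are centred Gaussian, with covariance $2+\theta$ times a fixed matrix. Given the internal randomness and the observations already read, the next one is Gaussian, with a mean free of $\theta$ and a variance proportional to $2+\theta$. Each new observation therefore adds
\[
\mathrm{KL}\{\mathcal N(0,2)\,\|\,\mathcal N(0,2+\theta_1)\}\le\theta_1^2
\]
to the Kullback--Leibler divergence between the two laws of what the algorithm has seen. The event $E$ is determined by the internal randomness and the first $\lfloor cn\rfloor$ observations read. Pinsker's inequality gives $0.2\le(9cA^2/2)^{1/2}$, which is false for small $c$.\hfill$\square$

\end{document}
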